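# Technical Note—How Many Scenarios Does Convex Appointment Scheduling Need?

Claude

*Autonomous unpublished manuscript*

We ask how few weighted duration scenarios can reproduce, within a factor $1\pm\epsilon$, the expected cost of *every* appointment schedule for $n$ jobs in a given sequence. Durations need only have finite means, and cost rates are positive and satisfy a standard convexity condition. For arbitrarily correlated durations, $O(n\epsilon^{-2}\log^{12}(K/\epsilon))$ scenarios suffice, where $K$ is a ratio of cost rates that equals $n+1$ when all rates are equal. For scenarios taken from the support of the distribution, this is optimal up to the logarithmic factor when $n^{-1/2}\le\epsilon\le\epsilon_0$, with $\epsilon_0$ an absolute constant. For independent durations, rates in a fixed positive range and fixed $\epsilon\le\epsilon_0$, the worst-case number is $n^{2/3+o(1)}$. Ordinary sampling needs order $n$ scenarios on such instances even to find a good schedule.

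*Subject classifications:* appointment scheduling; scenario reduction; sample average approximation; importance sampling; coresets.

## 1. Introduction

Begen, Levi, and Queyranne (2012) proved that sample average approximation (SAA) finds a nearly optimal appointment schedule from polynomially many samples, whatever the duration distribution. Their sample size measures both the data to be collected and the size of the scenario model to be solved. This note concerns the second quantity. We suppose that the distribution is known, for instance as a large historical record, and determine how small an accurate scenario model can be.

### 1.1. Appointment Scheduling Problem (ASP)

Jobs $1,\dots,n$ use one processor in that order, followed by a dummy job $m=n+1$. A schedule is a vector $\mathbf A\in\mathbb R^m$ with $A_1=0$. Given durations $\mathbf p\in\mathbb R^n_+$, the completion times are $C_1=p_1$ and $C_i=\max\{A_i,C_{i-1}\}+p_i$. With overage rates $o_i>0$ and underage rates $u_i>0$, the cost is

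$$F(\mathbf A\mid\mathbf p)=\sum_{i=1}^n\big[o_i(C_i-A_{i+1})^++u_i(A_{i+1}-C_i)^+\big].$$

The durations have a joint distribution with finite means, and $F(\mathbf A)=\mathrm E\,F(\mathbf A\mid\mathbf p)$.

Call the rates *convex* if $u_{i+1}\le u_i+o_i$ for $i<n$. This includes the $\alpha$-monotone rates of Begen and Queyranne (2011), and hence all instances with a common underage rate; see also Ge et al. (2014). We scale the smallest rate to 1 and put

$$K=u_1+o_1+\dots+o_n.$$

### 1.2. Scenario-Based Appointment Scheduling

**Definition 1.** An *$\epsilon$-reduction* is a finitely supported probability distribution on $\mathbb R_+^n$ whose expected cost $\hat F$ satisfies

$$|\hat F(\mathbf A)-F(\mathbf A)|\le\epsilon F(\mathbf A)\quad\text{for every schedule }\mathbf A.$$

Its *size* is its number of atoms, or scenarios. It is *proper* if these lie in the support of the true distribution.

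Minimizing $\hat F$ over any set of schedules solves the true constrained problem within a factor $(1+\epsilon)/(1-\epsilon)$. One reduction therefore serves for all slot grids, time windows, due dates and block rules, including nonconvex ones and ones imposed later. It also reports what each schedule costs. No fixed number of ordinary samples can do that for all distributions, since an arbitrarily rare event may carry most of the cost.

Section 2 rewrites the objective, §3 develops the results, and §4 concludes. Proofs for §3 are in the appendix.

### 1.3. Brief Literature Review

For equal rates and constant confidence, Begen et al. (2012) use $O(n^6\epsilon^{-2}\log n)$ samples. Their guarantee concerns the optimal schedule. Any guarantee based on ordinary samples must grow at least linearly with the cost ratio, already for one job (Cheung and Simchi-Levi 2019).

Classical scenario reduction controls a transportation distance between distributions (Dupačová et al. 2003), an approach whose limits are studied by Rujeerapaiboon et al. (2022). Later methods also use the objective function (Bertsimas and Mundru 2023, Werner et al. 2026).

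In computer science, a reduction in our sense is called a strong coreset. Sensitivity sampling (Langberg and Schulman 2010, Feldman and Langberg 2011) bounds its size by total sensitivity times dimension. The immediate estimate of total sensitivity here is $O(K)$. It gives $nK/\epsilon^2$ scenarios up to logarithms, which is quadratic in $n$ for equal rates.

Nearly linear sparsifiers are known for undirected cuts (Benczúr and Karger 1996), sums of norms (Jambulapati et al. 2023) and set systems of small non-redundancy (Brakensiek and Guruswami 2025). The ASP cost is asymmetric, and in the related case of directed cuts the sparsifier size grows with the asymmetry (Cen et al. 2021). We know of no earlier tight bound for ASP reductions.

Our proofs borrow four devices: successive removal of extreme blocks (Tukey 1947), chaining with exceptional events (Ossiander 1987), Bernoulli decompositions (Aizenman et al. 2009), and dense graphs as obstacles to sparsification (see Andoni et al. 2016).

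### 1.4. Our Contributions

1. For convex rates and arbitrary dependence, we construct proper reductions whose size is nearly linear in $n$ and only polylogarithmic in $K$ (Theorem 9). The main idea is that a job can reuse the scenarios selected for earlier jobs.

2. For independent durations, convex rates in a fixed range and fixed $\epsilon$, we show that $n^{2/3+o(1)}$ scenarios suffice (Theorem 10). This is polynomially fewer than the number of decision variables. The proof rests on a result about boundary crossing by sums of independent variables, with no assumption on their shape (Lemma 7).

3. We prove lower bounds matching both results, the first for proper reductions and the second for all reductions (Theorem 11). We also show that Theorem 9 fails if either convexity or the fixed sequence is dropped (Proposition 12).

## 2. Preliminaries

Put $z_k=A_k-(p_1+\dots+p_{k-1})$ and $M_j=\max_{k\le j}z_k$. Job $j$ waits $M_j-z_j$, and the idle time after it is $M_{j+1}-M_j$. Write $\mathbf z=\mathbf v+\mathbf X$, where $\mathbf v=\mathrm E\mathbf z$. The random vector $\mathbf X$ does not depend on the schedule. Let $\mathrm{TV}(\mathbf z)=\sum_k|z_{k+1}-z_k|$.

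Set $u_m=0$, $c_1=u_1$ and $w_1=0$. For $k\ge2$, set $c_k=o_{k-1}$ and $w_k=o_{k-1}+u_{k-1}-u_k$. For convex rates, $\mathbf c$ and $\mathbf w$ are nonnegative and each sums to $K$. With $t_k=w_1+\dots+w_{k-1}$, define for $0\le s<K$

$$j(s)=\max\{k:t_k\le s\},\qquad i(s)=\max\{k:c_1+\dots+c_{k-1}\le s\},$$

$$f_s(\mathbf A)=M_{j(s)}-z_{i(s)}.$$

**Lemma 2.** *For convex rates:*

*(a) $i(s)\le j(s)$, so $f_s\ge0$, and $F(\mathbf A\mid\mathbf p)=\int_0^Kf_s(\mathbf A)\,ds$.*

*(b) $\mathrm{TV}(\mathbf z)\le2F(\mathbf A\mid\mathbf p)$, $\mathrm{TV}(\mathbf v)\le2F(\mathbf A)$ and $\mathrm E\,\mathrm{TV}(\mathbf X)\le4F(\mathbf A)$.*

*Proof.* Collecting terms gives $F(\mathbf A\mid\mathbf p)=\sum_jw_jM_j-\sum_kc_kz_k$. Also $c_1+\dots+c_k=t_{k+1}+u_k$. These identities give (a). Each $|z_{k+1}-z_k|$ is at most the idle time after job $k$ plus the waits of jobs $k$ and $k+1$. Summation, Jensen's inequality and the triangle inequality give (b). ∎

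By (b), an optimal schedule $\mathbf A^*$ exists. If its cost is zero, the durations are deterministic and one scenario suffices. Otherwise we choose the time unit so that $F(\mathbf A^*)=1$.

Decreasing $\epsilon$ by a constant factor if necessary, we assume that $K/\epsilon$ exceeds a large constant. Put

$$\bar K=(K/\epsilon)^{10},\qquad L=\lceil100\ln\bar K\rceil,\qquad\epsilon'=\epsilon/L^5.$$

A *dyadic* number is an integer power of 2.

Let $h_0\in(\epsilon/(2m),\epsilon/m]$ be dyadic. A *block* $\beta=(h,q)$ consists of a dyadic $h\ge h_0$ and an integer $q\ge0$. Its jobs, *helpers* and *targets* are, respectively,

$$B_\beta=\{k:qh\le t_k<(q+1)h\},$$

$$H_\beta=[(q+1)h,(q+2)h),\qquad T_\beta=[(q+2)h,(q+4)h)\cap[0,K).$$

We keep only blocks with $B_\beta$ and $T_\beta$ nonempty. There are at most $L/2$ values of $h$, so each $s$ is a target of at most $L$ blocks.

Call $s$ *regular* if no $t_k$ lies in $(s-2h_0,s]$. The other points have total length at most $2\epsilon$. For regular $s$,

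$$\{1,\dots,j(s)\}=\bigcup_{\beta:\,s\in T_\beta}B_\beta.\tag{1}$$

Indeed, given $k\le j(s)$, take the largest dyadic $h\ge h_0$ with $\lfloor s/h\rfloor-\lfloor t_k/h\rfloor\ge2$. By maximality, this difference is 2 or 3.

## 3. Scenario Reduction Approach

Each $f_s$ is a maximum of shifted random variables. We first find small events outside which such maxima have short approximate descriptions. We then sample these events at increased rates. Doing this separately for every $s$ would be too expensive, so we average over helpers and let all targets of a block share the result.

For a random vector $\mathbf S=\mathbf S(\mathbf p)\in\mathbb R^d$, write

$$g_{\mathbf b}=\max_k(S_k-b_k)^+.$$

Let $\mathcal B_a$ be the set of $\mathbf b\in([-\bar K,\bar K]\cup\{\infty\})^d$ with $\mathrm Eg_{\mathbf b}\le a$.

**Definition 3.** An event $D$ is a *$(\tau,\Gamma)$-filter* for $\mathbf S$ if the following hold for every dyadic $a\in[1/\bar K,\bar K]$.

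(i) Outside $D$, $g_{\mathbf b}\le\Gamma\tau a$ for all $\mathbf b\in\mathcal B_a$.

(ii) For every $\delta\in[1/\bar K,\bar K]$, there is a list of at most $\exp(\Gamma(1+\tau a/\delta))$ pairs $(\pi,E)$. Here $\pi$ is a function of $\mathbf p$ and $E$ is an event of probability at most $\epsilon'a/\delta$. Every $\mathbf b\in\mathcal B_a$ has a listed pair with $|g_{\mathbf b}-\pi|\le2\delta$ outside $D\cup E$.

A filter remains a filter when it is enlarged or when coordinates of $\mathbf S$ are deleted.

**Lemma 4.** *For $\tau\ge1$, every random vector of dimension $d\le m$ has a $(\tau,L)$-filter of probability at most $d/\tau$.*

Independence almost removes the dependence on dimension. Two auxiliary facts are needed. The first says that accumulated randomness makes a tail probability insensitive to small shifts. For a variable $\xi_i$ with lower median $\mu_i$, put

$$d_i(\eta)=\mathrm E\min\{(\xi_i-\mu_i)^2/\eta^2,1\}.$$

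**Lemma 5.** *If $S$ is a finite sum of independent variables $\xi_i$ with $\sum_id_i(\eta)\ge L^{20}$, then for every $y$,*

$$\mathrm{Prob}\{S>y\}\le3\,\mathrm{Prob}\{S>y+L^9\eta\}+3e^{-L}.$$

The second concerns a process that rarely moves. If it had many separate chances to cross a rising boundary, two of them would occur together and carry it too far above the boundary. Put $\theta=e^{-\sqrt L}$ and $R=\lceil\sqrt L\rceil$.

**Lemma 6.** *On a finite integer interval $I$ beginning at $k_0$, let $Y_k=Y_{k_0}+\sum_{k_0<i\le k}\zeta_i$. Assume that all terms are independent and $\sum_i\mathrm{Prob}\{\zeta_i\ne0\}\le\theta$. Let $\sigma>0$ and $\tau\ge1$. Let $e_k$ be nondecreasing, with total rise at most $\sigma\exp(L)$, and suppose that*

$$\mathrm{Prob}\{Y_k>e_k+\sigma\}\le1/\tau\qquad(k\in I).$$

*Then there are at most $(50RL)^R$ disjoint subintervals, on each of which $e_k$ rises by at most $8R\sigma$, such that*

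$$\mathrm{Prob}\{Y_k>e_k\text{ for some }k\text{ outside these subintervals}\}\le(50RL)^R/\sqrt\tau+\exp(-L).$$

**Lemma 7.** *Fix $\epsilon$, let $K$ be sufficiently large, and let the durations be independent. There is $\Gamma=\exp(O(\sqrt L\log L))=K^{o(1)}$ with the following property. For every $i$ and $1\le\tau\le K$, each of the two vectors $\pm(X_k-X_i)_{k\le m}$ has a $(\tau,\Gamma)$-filter of probability at most $\Gamma/\sqrt\tau$.*

We now turn filters into reductions. Give each block a *cap* $\ell_\beta$ by one of two rules:

- Set $\ell_\beta=K$ for all blocks.
- If all rates lie in a fixed interval $[1,\Lambda]$, set $\ell_\beta=\max\{h,1\}$ for all blocks. Constants may then depend on $\Lambda$.

**Proposition 8.** *Let the rates be convex and $L\le\Gamma\le K/\epsilon$. For every block $\beta$, helper $s'\in H_\beta$ and dyadic $1\le\tau<\ell_\beta$, let $D(\beta,s',\tau)$ depend on $s'$ only through $i(s')$. Suppose that it is a $(\tau,\Gamma)$-filter for both*

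$$(X_k-X_{i(s')})_{k\in B_\beta}\quad\text{and}\quad(X_{i(s')}-X_k)_{k\in i(T_\beta)}.$$

*For any $\ell_0\ge1$, define*

$$\rho(\mathbf p)=\ell_0+F(\mathbf A^*\mid\mathbf p)+\sum_{\beta:\,\ell_\beta>\ell_0}\ \sum_{\tau<\ell_\beta}\frac{4\tau}{h}\int_{H_\beta}1\{\mathbf p\in D(\beta,s',\tau)\}\,ds'.\tag{2}$$

*Draw $N$ independent scenarios with density $\rho/\mathrm E\rho$ relative to the true distribution, and weight them in proportion to $1/\rho$. For some $N=O(L^8\Gamma^2\epsilon^{-2}\mathrm E\rho)$, the result is a proper $O(\epsilon)$-reduction with probability at least $1/2$.*

Combining Proposition 8 with Lemmas 4 and 7 gives the main results.

**Theorem 9 (Correlated Durations).** *For convex rates, any joint distribution with finite means, and $0<\epsilon\le1/2$, there is a proper $\epsilon$-reduction of size $O(n\epsilon^{-2}\log^{12}(K/\epsilon))$.*

For an explicitly listed distribution, the construction needs only one linear program, sorting and random sampling.

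**Theorem 10 (Independent Durations).** *Fix $\epsilon>0$ and $\Lambda\ge1$. For convex rates in $[1,\Lambda]$ and independent durations with finite means, there is a proper $\epsilon$-reduction of size at most $n^{2/3+o(1)}$. The bound is uniform over the duration distributions.*

**Theorem 11 (Lower Bounds).** *There is $\epsilon_0>0$ such that the following hold for unit rates, all large $n$ and $0<\epsilon\le\epsilon_0$.*

*(a) For some distribution on $\{1,2,3\}^n$, every proper $\epsilon$-reduction has size $\Omega(\min\{n/\epsilon^2,n^2\})$.*

*(b) For some independent integer durations with at most two values each, every $\epsilon$-reduction, proper or not, has size $\Omega(n^{2/3})$.*

**Proposition 12.** *Let $n$ be large.*

*(a) If $u_n=U\in[5n,2^{n/2}]$ and all other rates are 1, a proper $1/2$-reduction may need $\lfloor U/(5n)\rfloor$ scenarios.*

*(b) With unit rates, a proper $1/2$-reduction valid for all job sequences may need $\Omega(n^2/\log^2n)$ scenarios.*

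**Remark 13.** Ordinary sampling cannot attain Theorem 10. Take unit rates, let $p_1=1$ with probability $4/n$ and $p_1=0$ otherwise, and let all other durations be zero. With probability at least $1/2$, a sample of size at most $n/8$ contains only zeros. SAA then returns $\mathbf A=\mathbf 0$, which costs 4, while the optimum is at most 1.

## 4. Conclusion

For a fixed sequence, bounded convex rates and a small fixed accuracy, the worst-case size of a proper reduction is $n^{1+o(1)}$ for correlated durations and $n^{2/3+o(1)}$ for independent ones. Widely differing convex rates cost only a polylogarithmic factor in the first bound.

These are asymptotic statements about a known distribution. The lower-order factors in our proofs are large, and we claim no running time for Theorem 10. Its sharp dependence on $\epsilon$ and the exponent for identically distributed durations are left open.

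## Appendix. Proofs

### Proof of Lemma 4

If $d\ge\tau$, take the whole space. Otherwise, for $k=1,\dots,d$ in turn, remove the remaining probability mass $1/\tau$ on which $S_k$ is largest, splitting atoms if needed. Let $q_k$ be the cutoff. The event $D=\bigcup_k\{S_k>q_k\}$ is removed entirely, so it has probability at most $d/\tau$.

On the $k$th removed portion, $g_{\mathbf b}\ge(q_k-b_k)^+$. Thus

$$\sum_k(q_k-b_k)^+\le\tau a\qquad(\mathbf b\in\mathcal B_a).$$

This proves (i). For (ii), put $r_k=\lfloor(q_k-b_k)^+/\delta\rfloor$, $\pi=\max_k(S_k-q_k+\delta r_k)^+$ and $E=\emptyset$. The error outside $D$ is at most $\delta$. Since $\sum_kr_k\le\tau a/\delta$, there are at most $(d+1)^{\tau a/\delta}$ choices. ∎

### Proof of Lemma 5

Write $\xi_i=Q_i(U_i+J_i/2)$, where $Q_i$ is the quantile function, $U_i$ is uniform on $(0,1/2)$ and $J_i$ is a fair bit, all independent. Put

$$h_i=\min\{(Q_i(U_i+1/2)-Q_i(U_i))/\eta,1\},\qquad V=\sum_ih_i^2.$$

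The two quantiles enclose the median, so $\mathrm EV\ge L^{20}$. By the Chernoff bound, $V\ge L^{20}/2$ except with probability $e^{-L}$. Condition on such values of the $U_i$.

Let $\gamma=(4LV)^{-1/2}$. Independently raise each zero bit to one with probability $\gamma h_i$, and call the new sum $S'$. Then $(S'-S)/\eta$ dominates a sum of independent $[0,1]$ variables with total mean $\gamma V/2$. Except with probability $e^{-\gamma V/16}\le e^{-L}$, it is at least $\gamma V/4\ge L^9$.

The likelihood ratio of the new bits $J_i'$ to fair bits is at most $\exp(\gamma\sum_ih_i(2J_i'-1))$. The exponent has mean $1/(4L)$. By Hoeffding's inequality, it exceeds its mean by 1 with probability at most $e^{-2L}$. Hence, for every $x$,

$$\mathrm{Prob}\{S'>x\}\le3\,\mathrm{Prob}\{S>x\}+e^{-2L}.$$

Take $x=y+L^9\eta$ and remove the conditioning. ∎

### Proof of Lemma 6

Call a nonzero $\zeta_i$ a *jump*, and an index with $Y_k>e_k$ a *crossing*. More than $R$ jumps occur with probability at most $\theta^R\le\exp(-L)$.

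We prove the following by induction on $r\le R$, for every interval satisfying the hypotheses. One can keep at most $(50RL)^r$ disjoint subintervals of rise at most $8R\sigma$ so that the event "at most $r$ jumps, and a crossing outside the kept intervals" has probability at most $(50RL)^r/\sqrt\tau$.

Keep the initial interval on which $e_k-e_{k_0}\le8R\sigma$. Discard the event $Y_{k_0}>e_{k_0}+\sigma$, of probability at most $1/\tau$. This settles $r=0$.

For $r\ge1$, divide the remaining indices into at most $10RL$ intervals $J$, each with a number $y\ge8R\sigma$ such that

$$y<e_k-e_{k_0}\le y+y/(8R)\qquad(k\in J).$$

Fix $J$, and call a jump *large* if it exceeds $y/(2R)$. An undiscarded path crossing in $J$ has gained more than $y-\sigma\ge y/2$. If it has at most $r$ jumps, it has therefore made a large one by the time it crosses.

Let $k^*$ be the first index of $J$ for which

$$\sum_{i\in J,\ i>k^*}\mathrm{Prob}\{\zeta_i\text{ is large}\}\le1/\sqrt\tau.$$

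Discard the event of a large jump in $J$ after $k^*$.

Suppose a path first crosses in $J$ before $k^*$. By minimality of $k^*$ and independence, with conditional probability at least $(1-\theta)/\sqrt\tau$ it makes exactly one further jump in $J$, and that jump is large. It then ends $J$ more than $3y/(8R)>\sigma$ above the boundary. That outcome has probability at most $1/\tau$. So a crossing in $J$ before $k^*$ has probability at most $2/\sqrt\tau$, and we discard this event too.

Every remaining path under consideration made its large jump at or before $k^*$. It has at most $r-1$ jumps after $k^*$, so we apply the induction hypothesis to $\{k\in J:k\ge k^*\}$. Both bounds follow from

$$1+10RL\big(3+(50RL)^{r-1}\big)\le(50RL)^r.\qquad∎$$

### Proof of Lemma 7

Read outward from $i$, the vector consists of two walks $S_k=\xi_1+\dots+\xi_k$ with independent steps. Coordinate $i$ may be included as a zero step. By Lemma 2, $\sum_k\mathrm E|\xi_k|\le4$.

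*Step 1: epochs.* For either walk, let $k(\eta)$ be the first $k$ with $\sum_{l\le k}d_l(\eta)\ge L^{20}$, or $\infty$ if there is none. It is nondecreasing in $\eta$, and $k(4)=\infty$.

Choose a dyadic $\eta_0\in(\bar K^{-2}/2,\bar K^{-2}]$. The *initial epoch* is $\{k<k(\eta_0)\}$, with scale $\eta_0$. For dyadic $\eta_0<\eta\le4$, the epoch of scale $\eta$ is $\{k(\eta/2)\le k<k(\eta)\}$.

There are at most $L$ epochs in the two walks, and at most $L$ values of $a$. It therefore suffices to treat one epoch and one $a$, with $\epsilon'/L$ in place of $\epsilon'$. We then take unions of the events and maxima of the approximations. Write $g=\max(S_k-b_k)$, with the maximum over the epoch.

*Step 2: segments.* Cut the epoch greedily into at most $1+L^{20}/\theta$ segments. In each segment, require $\sum d_l(\eta)\le\theta$ when its first index $k_0$ is omitted. For $l>k_0$, put

$$\zeta_l=(\xi_l-\mu_l)1\{|\xi_l-\mu_l|>\eta\},$$

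and define

$$Y_k=S_{k_0}+\sum_{k_0<l\le k}\zeta_l,\qquad x_k=\sum_{k_0<l\le k}\mathrm E(\xi_l-\zeta_l).$$

The jump probabilities in a segment sum to at most $\theta$. The difference $S_k-Y_k-x_k$ is a sum of independent centered terms bounded by $2\eta$, with total variance at most $\theta\eta^2$. Bernstein's inequality gives

$$|S_k-Y_k-x_k|\le L\eta\quad\text{throughout the epoch},\tag{3}$$

except with probability $2me^{-L/2}$. Put this exceptional event in $D$.

*Step 3: monotone boundaries.* Let $\kappa=0$ for an initial epoch and $\kappa=L^8\eta$ otherwise. Define

$$\tilde b_k=\min\{b_l-x_l:l\ge k,\ l\text{ in the segment of }k\}-\kappa,\qquad G=\max_k(Y_k-\tilde b_k).$$

The boundary $\tilde{\mathbf b}$ is nondecreasing on each segment. Under (3),

$$g\le G-\kappa+L\eta.\tag{4}$$

If also no jump follows $k$ in its segment, then evaluation at the index attaining the minimum gives

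$$g\ge Y_k-\tilde b_k-\kappa-L\eta.\tag{5}$$

Stop at the first $k$ with $Y_k-\tilde b_k>y$. With conditional probability at least $1-\theta$, no jump follows in that segment. Hence

$$\mathrm{Prob}\{G>y\}\le2\,\mathrm{Prob}\{g>y-\kappa-L\eta\}+4me^{-L/2}.$$

In a noninitial epoch, $g$ is $S_{k(\eta/2)}$ plus an independent variable. Lemma 5 lets us raise the level on the right by $L^9\eta/2\ge3\kappa$, losing a factor 3 and an additive $O(e^{-L})$. In an initial epoch, $L\eta\le1/(2\bar K)$. In both cases, Markov's inequality gives, for $\mathbf b\in\mathcal B_a$,

$$\mathrm{Prob}\{G>y\}\le\frac{7a}{y+\kappa}\qquad\text{if }y\ge0\text{ and }\bar K^{-1}\le y+\kappa\le\bar K^3.\tag{6}$$

The additive errors have been absorbed because they are smaller than $\bar K^{-40}$.

*Step 4: the filter.* Put $e_k=\inf_{\mathbf b\in\mathcal B_a}\tilde b_k$ and $\sigma=7\tau a$. Ignore indices with $e_k=\infty$. On each segment, $e_k$ is nondecreasing. Its rise is at most $3\bar K$, since $|x_k|=O(1)$. By (6), $\mathrm{Prob}\{Y_k>e_k+\sigma\}\le1/\tau$.

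Apply Lemma 6 to each segment, and put crossings outside the kept intervals in $D$. For each kept interval $[k_1,k_2]$, also put in $D$ the event that $Y_k>e_{k_2}+\sigma$ somewhere in that interval. This event has probability at most $2/\tau$, by stopping at the first such index. In total,

$$\mathrm{Prob}\{D\}\le\exp(O(\sqrt L\log L))/\sqrt\tau.$$

Outside $D$, only kept intervals contribute to $G^+$. On each of them,

$$\tilde b_k\ge e_{k_1},\qquad Y_k\le e_{k_1}+9R\sigma.$$

Thus $G\le9R\sigma$, and (4) proves (i).

*Step 5: the list.* On each kept interval, round $\tilde b_k$ up to the grid $e_{k_1}+\delta\mathbb Z$, but replace it by $\infty$ if it exceeds $e_{k_1}+9R\sigma$. Use $\infty$ at all other indices, and call the result $\hat{\mathbf b}$.

By monotonicity, there are at most $(m+1)^{2+9R\sigma/\delta}$ choices per kept interval. The total number of choices is therefore within the bound in (ii). The function $\hat G=\max_k(Y_k-\hat b_k)^+$ satisfies $\hat G\le G^+$ everywhere, and $G^+\le\hat G+\delta$ outside $D$.

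Suppose first that $\delta\ge L\eta$, and take $\pi=(\hat G-\kappa)^+$. Let $E$ be the event that, for some integer $1\le q\le9R\sigma/\delta$, the first index with $Y_k-\hat b_k>q\delta$ is followed by a jump in its segment. By (6),

$$\mathrm{Prob}\{E\}\le\theta\sum_q\frac{7a}{q\delta}\le\frac{7\theta La}{\delta}\le\frac{\epsilon'a}{L\delta}.$$

Outside $D\cup E$, inequality (4) gives $g^+\le\pi+2\delta$. If $\hat G>\delta$, apply (5) at the largest $q$ with $q\delta<\hat G$ to obtain $g^+\ge\pi-2\delta$. If $\hat G\le\delta$, this lower bound is trivial.

Suppose next that $\delta<L\eta$, so that the epoch is not initial. Take $\pi=0$ and $E=\{\hat G>0\}$. By (6), $\mathrm{Prob}\{E\}\le7a/\kappa\le\epsilon'a/(L\delta)$. Outside $D\cup E$, inequality (4) gives $g\le\delta-\kappa+L\eta<0$.

In both cases, $(\pi,E)$ is determined by $\hat{\mathbf b}$. ∎

### Proof of Proposition 8

Until the last step, consider only schedules with $F(\mathbf A)\le20K/\epsilon$. All shifts and scales used below then lie in the ranges allowed by Definition 3.

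*Step 1: budgets.* Let $V_\beta(\mathbf A)$ be the total variation of $\mathbf v$ on the smallest index interval containing $B_\beta\cup i(T_\beta)$. Put

$$a_\beta(\mathbf A)=\frac1h\int_{H_\beta}\mathrm Ef_{s'}(\mathbf A)\,ds'+\frac{V_\beta(\mathbf A)}{\ell_\beta}.$$

For each fixed $h$, we claim that $\sum_\beta ha_\beta(\mathbf A)=O(F(\mathbf A))$. The first terms contribute at most $F(\mathbf A)$, because the helper intervals are disjoint. Under the first cap rule, the second terms contribute at most $\mathrm{TV}(\mathbf v)$. Under the second rule, $|v_{k+1}-v_k|$ enters $V_\beta$ only if

$$qh-\Lambda\le t_{k+1}\le(q+4)h.$$

This happens for $O(1+1/h)$ blocks, each with coefficient $h/\max\{h,1\}$. Lemma 2 proves the claim.

Define

$$a_s(\mathbf A)=\frac1K+\sum_{\mathbf A'\in\{\mathbf A,\mathbf A^*\}}\Big(\mathrm Ef_s(\mathbf A')+\sum_{\beta:\,s\in T_\beta}a_\beta(\mathbf A')\Big).$$

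Since $T_\beta$ has length at most $2h$,

$$\int_0^Ka_s(\mathbf A)\,ds=O(LF(\mathbf A)).\tag{7}$$

*Step 2: short descriptions.* Divide the sample space into at most $L$ *strata*, according to the least dyadic $\tau\ge\min\{\rho,K\}$. On stratum $\tau$ we have $\rho>\tau/2$. If $\tau<K$, we also have $\ell_0\le\rho\le\tau$.

Fix a stratum, a regular $s$ and a dyadic $a$. Consider schedules with $a_s(\mathbf A)\in(a/2,a]$, and write $i=i(s)$. By (1), $f_s$ is the maximum, over blocks with target $s$, of

$$\phi_\beta=\max_{k\in B_\beta}(z_k-z_i)^+.$$

Suppose first that $\ell_\beta\le\tau$. Then $V_\beta\le\tau a$ for both $\mathbf A$ and $\mathbf A^*$, so their values of $\phi_\beta$ differ by at most $2\tau a$. Interpolate $v_k-v_i$ linearly and follow it outward from $i$. At each index, record the last multiple of $\delta$ visited. The record is accurate within $\delta$ and makes at most $\tau a/\delta$ moves of size $\delta$. This gives at most $(2m+1)^{\tau a/\delta}$ approximations to $\phi_\beta$.

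Suppose next that $\ell_\beta>\tau$. Call $s'\in H_\beta$ *cheap* if $\mathrm Ef_{s'}(\mathbf A)\le4a$, and *safe for* $\mathbf p$ if $\mathbf p\notin D(\beta,s',\tau)$. At least three quarters of the helpers are cheap. By (2), at least three quarters are safe for any given $\mathbf p$ in the stratum.

For a cheap helper, put $i'=i(s')$ and $g=\max_{k\in B_\beta}(z_k-z_{i'})^+$. Since $\max B_\beta\le j(s')$ and $i'\le j(s')\le j(s)$,

$$g\le f_{s'},\qquad(z_{i'}-z_i)^+\le f_s,\qquad\phi_\beta\le(g+z_{i'}-z_i)^+\le f_s.\tag{8}$$

Choose a helper that is both cheap and safe. Property (i), applied to the two vectors, gives $\phi_\beta\le5\Gamma\tau a$. The same holds for $\mathbf A^*$.

Now draw $L$ independent uniform cheap helpers. For a given $\mathbf p$, all are unsafe with probability at most $3^{-L}$. Hence there is a choice for which the part of the stratum having no safe chosen helper has probability at most $3^{-L}$. Declare this part exceptional.

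For each chosen helper, record $i'$, the difference $v_{i'}-v_i$ rounded to a multiple of $\delta$, and the pair $(\pi,E)$ supplied by (ii) for $g$. Declare these events $E$ exceptional too. At any other point, the first safe helper yields an approximation of $(g+z_{i'}-z_i)^+$ within $3\delta$.

By (8), the maximum of our approximations over all the blocks is within $3\delta$ of $f_s$. To summarize, let $\varphi$ equal $f_s(\mathbf A)-f_s(\mathbf A^*)$ on the stratum and zero elsewhere. Then:

- $\mathrm E|\varphi|\le a$ and $|\varphi|\le\delta_0:=5\Gamma\tau a$.
- For $\epsilon'a/2\le\delta\le\delta_0$, there is an approximation within $3\delta$, valid outside an event of probability at most $5L^2\epsilon'a/\delta$.
- The approximation and the event come from a list whose logarithmic size is $O(L^2\Gamma(1+\tau a/\delta))$. This is at most $\Gamma_1\tau a/\delta$, where $\Gamma_1$ is a large constant times $L^2\Gamma^2$.

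*Step 3: chaining.* Let $C=L^6\Gamma_1/\epsilon^2$ and $N=\lceil C\,\mathrm E\rho\rceil$. For the sampled scenarios, define the unbiased estimator

$$\hat{\mathrm E}\psi=\frac{\mathrm E\rho}{N}\sum_{r=1}^N\frac{\psi(\mathbf p^r)}{\rho(\mathbf p^r)}.$$

Both $\hat{\mathrm E}1$ and $\hat{\mathrm E}F(\mathbf A^*\mid\mathbf p)$ have mean 1 and variance at most $1/C$. With probability at least $3/4$, both lie in $[1-\epsilon,1+\epsilon]$.

Let $\delta_q=2^{-q}\delta_0$, stopping at the first $Q$ with $\delta_Q\le\epsilon'a$. Then $Q\le L$. Let $(\pi_q,E_q)$ be the approximation and event at scale $\delta_q$, restricted to the stratum, and put $\pi_0=0$. Replace $\pi_q$ by zero wherever $|\pi_q|\le6\delta_q$. Outside $E_q$, we now have

$$|\varphi-\pi_q|\le9\delta_q,\qquad|\pi_q|\le2|\varphi|.$$

Let $\psi_q$ equal $\pi_q-\pi_{q-1}$ outside $E_1\cup\dots\cup E_q$, and zero on that union. Telescoping up to the first exceptional event gives

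$$\Big|\varphi-\sum_{q=1}^Q\psi_q\Big|\le9\delta_Q+18\sum_{q=1}^Q\delta_q1_{E_q}.\tag{9}$$

Each $\psi_q$ and each $\delta_q1_{E_q}$ is bounded by $O(\delta_q)$ and has absolute mean $O(a)$. Each also vanishes unless $\rho>\tau/2$. For any such function, Bernstein's inequality bounds the estimation error by

$$O\Big(\sqrt{a\delta_qy/(C\tau)}+\delta_qy/(C\tau)\Big)$$

except with probability $2e^{-y}$.

At level $q$, there are at most $2\exp(2\Gamma_1\tau a/\delta_q)$ such functions. Take $y=3\Gamma_1\tau a/\delta_q$, and note that $\Gamma_1\tau a/\delta_q\ge3L$. All the errors are then $O(\epsilon a/L^3)$, except with probability $4e^{-3L}$.

The construction depends on $s$ only through $i(s)$, $j(s)$ and its blocks, which leaves at most $e^L$ possibilities. There are at most $L^3$ triples $(\tau,a,q)$. Thus all these estimates hold simultaneously with probability at least $3/4$.

Since $\delta_q\mathrm{Prob}\{E_q\}\le5\epsilon a/L^3$, inequality (9) gives $|\hat{\mathrm E}\varphi-\mathrm E\varphi|=O(\epsilon a/L^2)$.

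*Step 4: summation.* Sum over the strata and integrate over regular $s$. By (7), the error is $O(\epsilon F(\mathbf A))$. The irregular points contribute the same order, since they have length at most $2\epsilon$ and $|f_s(\mathbf A)-f_s(\mathbf A^*)|\le8F(\mathbf A)$. Adding the estimate for $F(\mathbf A^*)$ and dividing by $\hat{\mathrm E}1$ proves the claim when $F(\mathbf A)\le20K/\epsilon$.

For the remaining schedules, Lemma 2 gives

$$|F(\mathbf A\mid\mathbf p)-F(\mathbf A\mid\mathrm E\mathbf p)|\le2K\,\mathrm{TV}(\mathbf X),\qquad\mathrm{TV}(\mathbf X)\le2F(\mathbf A^*\mid\mathbf p)+2.$$

The mean of $\mathrm{TV}(\mathbf X)$ is at most 4 under the true distribution and at most 6 under the reduction. Hence $|\hat F(\mathbf A)-F(\mathbf A)|\le20K\le\epsilon F(\mathbf A)$. ∎

### Proofs of Theorems 9 and 10

For Theorem 9, take $\ell_\beta=K$, $\ell_0=1$ and $\Gamma=L$. Lemma 4 supplies filters of probability at most $(|B_\beta|+|i(T_\beta)|)/\tau$.

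For each $h$, the sets $B_\beta$ are disjoint, so there are at most $m$ blocks and $\sum_\beta|B_\beta|\le m$. Each breakpoint of $i(\cdot)$ lies in at most two target intervals, so $\sum_\beta|i(T_\beta)|\le3m$. Summing over $h$ and $\tau$ gives $\mathrm E\rho=O(nL^2)$. Hence $N=O(nL^{12}/\epsilon^2)$.

For Theorem 10, $K=\Theta(n)$. Take $\ell_\beta=\max\{h,1\}$ and use Lemma 7. Summing over dyadic $h$ and $\tau$,

$$\mathrm E\rho=O\Big(\ell_0+\sum_{h>\ell_0}\frac Kh\sum_{\tau<h}\Gamma\sqrt\tau\Big)=O\Big(\ell_0+\frac{\Gamma K}{\sqrt{\ell_0}}\Big).$$

Choose $\ell_0=K^{2/3}$. In both cases, finish by rescaling $\epsilon$ by a constant. ∎

### Proof of Theorem 11(a)

Let $t=\lfloor n/4\rfloor$, $I_1=\{2,\dots,t+1\}$ and $I_2=\{t+2,\dots,2t+1\}$. Choose $(k,l)$ uniformly from $I_1\times I_2$, and define the durations by

$$p_1+\dots+p_{j-1}=2(j-1)-1\{j\in\{k,l\}\}.$$

For $S\subseteq I_1\cup I_2$, let $A_j^S=2(j-1)-1_S(j)$. With $r_j=m-j+2$, its cost is

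$$|S|-2+r_k(1-1_S(k))+r_l1_S(k)(1-1_S(l))\le2n.$$

Consider a proper reduction of size $N$. Let $\Delta_{kl}$ be its probability of $(k,l)$ minus $t^{-2}$. For $S_1\subseteq I_1$ and $S_2\subseteq I_2$, the alternating sum of the errors at $\emptyset$, $S_1$, $S_2$ and $S_1\cup S_2$ gives

$$\Big|\sum_{k\in S_1,\,l\in S_2}r_l\Delta_{kl}\Big|\le8\epsilon n.$$

Since $r_l\ge n/2$, choosing $S_2$ according to sign yields

$$\sum_l\Big|\sum_{k\in S_1}\Delta_{kl}\Big|\le32\epsilon\qquad(S_1\subseteq I_1).\tag{10}$$

Suppose $N\le t^2/16$ and $\epsilon\le1/256$. By (10) with $S_1=I_1$, at least $3t/4$ columns have reduced mass at least $1/(2t)$. At least $3t/4$ columns have at most $4N/t\le t/4$ atoms.

In a column with both properties, the entries $\Delta_{kl}$ at the atoms sum to at least $1/(4t)$. Its Euclidean norm is therefore at least $1/(8\sqrt{tN})$. The column norms thus sum to at least $\sqrt{t/N}/16$.

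Apply (10) to a uniformly random $S_1$ and to its complement. Khintchine's inequality bounds the same sum by $O(\epsilon)$. Therefore $N=\Omega(t/\epsilon^2)$. ∎

### Proof of Theorem 11(b)

*The instance.* Let $t=\lfloor(n/70)^{1/3}\rfloor$ and $\ell=30t^2$. The *main part* consists of one initial job and $t$ groups, numbered $g=0,\dots,t-1$. Each group has $t$ *risky* jobs followed by $\ell$ *empty* jobs. The remaining jobs and the dummy form a *tail* of $n_1=\Theta(t^3)$ jobs. Independently, the $k$th risky job of each group lasts $3t-k$ with probability $t^{-2}$, in which case we call it *long*. All other durations are zero.

For a set $S$ of risky jobs, define $\mathbf A^S$ as follows:

- Risky job $k$ of group $g$ is appointed at $10tg+k$, plus 1 if it belongs to $S$.
- The empty jobs of group $g$ are appointed at $10tg+3t$.
- The tail is appointed at $20t^2$.

Let $\mathbf A^{\rm all}$ correspond to the set of all risky jobs.

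*True costs.* We have $F(\mathbf A^S)=O(t^2)$ for all $S$. Indeed, idle time is at most $20t^2$. If no group has three long jobs, groups do not delay one another. A group with one long job then incurs waiting $O(t^2)$, and a group with two incurs $O(t^3)$. The expected numbers of such groups are at most 1 and $1/t$.

In every case, total waiting is $O(t^4)$ times the number of long jobs. By a union bound over triples, the expectation of that number on the event that some group has three is at most $4t^{-2}$. This proves the bound.

Start times are monotone in the appointments. Each risky job is the only long job with probability at least $t^{-2}/e$. On that event, adding it to $S$ delays $\ell$ empty jobs by 1. The sum of the appointments increases by at most $t^2$ in passing to $\mathbf A^{\rm all}$. Therefore

$$F(\mathbf A^{\rm all})-F(\mathbf A^S)\ge\ell/(2e)-t^2\ge4t^2\qquad\text{if }|S|\le t^2/2.\tag{11}$$

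*Scenarios with much work have little weight.* Take any $\epsilon$-reduction of size $N$, and now let $\hat{\mathrm E}$ denote its expectation. Let $Z$ be the total duration of the main part. Appoint the main part at 0 and the tail at $y\ge0$. For any nonnegative durations, the cost is

$$n_1(Z-y)^++(y-Z)^+$$

plus a term independent of $y$. The true expected cost is $O(t^4)$ when $y=O(t^2)$.

For a constant $C$, compare $y=Ct$ with $y=Ct+t^2$, and put $\Phi=\min\{(Z-Ct)^+,t^2\}$. Since $\mathrm EZ^2\le18t^2$, we obtain

$$\hat{\mathrm E}\Phi\le\gamma t,\qquad\gamma=18/C+O(\epsilon)+O(t^{-2}).$$

*The reduction overlooks most risky jobs.* In a scenario of the reduction, call group $g$ *active* if its first empty job waits under $\mathbf A^{\rm all}$. The processor is then busy throughout $[10tg+t+1,10tg+3t]$. So at most $\min\{Z/t,t\}$ groups are active.

For each scenario with $Z\le2Ct$ and each of its active groups $g$, put into $S$ one risky job maximizing $z_k$ under $\mathbf A^{\rm all}$ among the risky jobs of groups $0,\dots,g$. Then $|S|\le2CN$.

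Passing from $\mathbf A^S$ to $\mathbf A^{\rm all}$ increases each start time by at most 1. We bound the resulting increase in $\hat F$ by type of job.

- Risky jobs contribute at most $t^2$.
- A group's empty jobs are unaffected unless it is active and $Z>2Ct$. There are at most $2\Phi/t$ such groups, so their expected contribution is at most $2\gamma\ell$.
- The tail and the total idle time are unaffected unless $Z>10t^2$. This has reduced probability at most $\gamma/t$, so they contribute $O(\gamma t^2)$.

Thus $\hat F(\mathbf A^{\rm all})-\hat F(\mathbf A^S)\le t^2+O(\gamma t^2)$. The true difference exceeds this by at most $O(\epsilon t^2)$. For large $C$, small $\epsilon_0$ and large $t$, this contradicts (11) unless $2CN>t^2/2$. Hence $N=\Omega(n^{2/3})$. ∎

### Proof of Proposition 12

(a) Choose $\lfloor U/(5n)\rfloor$ distinct vectors $\mathbf x\in\{0,1\}^m$ with equally many ones and $x_1=x_m=0$. Let the corresponding scenarios be equally likely, with $p_1+\dots+p_{k-1}=2(k-1)-x_k$.

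Suppose the reduction omits $\mathbf x'$. Use $A_k=2(k-1)-x_k'$ for $k\le n$, and $A_m=2n+1$. The last idle time is 1 in scenario $\mathbf x'$ and zero in all others. All remaining costs total at most $2n$. Thus $F\ge5n$ and $\hat F\le2n$, a contradiction.

(b) Let $d=2\lceil\log_2n\rceil$, $t=n-d$ and $G=\lfloor t/(Cd^2)\rfloor$, where $C$ is a large constant. The durations of $d$ *key* jobs follow one of $G$ equally likely binary patterns, each with $d/2$ ones. The other $t$ jobs last 1, except for one independently and uniformly chosen job, which lasts 0.

If a proper reduction has fewer than $Gt/200$ atoms, some pattern has at most $t/100$ atoms and mass at most $3/G$. Sequence first the key jobs that equal 1 in this pattern, all appointed at 0. Next appoint the $t$ other jobs at unit spacing from time $d/2-1$, beginning with those that last 0 in some atom with this pattern. Appoint the remaining keys and the dummy at $d/2+t$.

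The non-key jobs wait only when the chosen pattern occurs. Their total wait is then the position of the zero job among them. All other costs are $O(d^2)$. Hence $F\ge t/(2G)$, whereas $\hat F\le3t/(100G)+O(d^2)<F/2$ for large $C$. ∎
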